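\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{An exact condition for the metastability of a method of alternating resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinis and Pinto studied the metastability of the Halpern-type method of alternating resolvents for step sizes bounded away from zero. We replace the constant lower bound by an arbitrary positive sequence and allow arbitrary anchoring weights. We find one explicit condition on these data that is necessary and sufficient for strong convergence to the nearest common zero, for all pairs of maximal monotone operators and all step sizes above the bound. Under this condition alone we obtain an effective rate of metastability. In finite dimension the exact condition is strictly weaker, and we determine it as well, with a separate lower bound for each operator.
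\end{abstract}

\section{Introduction}

We determine how far the hypotheses on the parameters of the method of alternating resolvents can be weakened.

Let $\A,\B$ be maximal monotone operators on a real Hilbert space $H$, always with $S:=\A^{-1}(0)\cap\B^{-1}(0)\neq\emptyset$. Given $u,y_0\in H$, weights $(\alpha_n),(\lambda_n)\subset(0,1)$ and step sizes $(\beta_n),(\mu_n)\subset(0,\infty)$, the error-free form of the method of Boikanyo and Moro\c{s}anu \cite{BM13} is
\begin{equation}\label{MAR}\tag{\textsf{MAR}$^\star$}
\begin{cases}
y_{2n+1}=J^{\A}_{\beta_n}(\alpha_nu+(1-\alpha_n)y_{2n})\\
y_{2n+2}=J^{\B}_{\mu_n}(\lambda_nu+(1-\lambda_n)y_{2n+1}).
\end{cases}
\end{equation}
The weight given to $u$ in one cycle is $a_n:=1-(1-\alpha_n)(1-\lambda_n)$, and $\max\{\alpha_n,\lambda_n\}\le a_n\le\alpha_n+\lambda_n$.

\begin{theorem}[\cite{BM12}]\label{t:BM}
If $a_n\to0$, $\sum a_n=\infty$ and $\min\{\beta_n,\mu_n\}\ge1/R$ for a constant $R>0$, then $(y_n)$ converges strongly to the projection $P_Su$.
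\end{theorem}

The main result of Dinis and Pinto \cite[Theorem~4.3]{DP} is a quantitative form of this theorem. It gives a \emph{rate of metastability}, that is, a functional $\Omega$ such that
\[
\forall k\in\N\ \forall f:\N\to\N\ \exists n\le\Omega(k,f)\ \forall i,j\in[n,f(n)]\ \Big(\norm{y_i-y_j}\le\frac1{k+1}\Big).
\]
For one operator, with step sizes bounded away from zero, such rates are known in Banach spaces \cite{K20} and in CAT(0) spaces \cite{S}. Related Halpern-type schemes are analysed in \cite{DP23,DL}. Vanishing resolvent parameters $r_n$ were recently treated in \cite{V} for viscosity iterations for equilibrium problems, under a smallness condition on $\alpha_n/r_n^2$ that tolerates large ratios on sparse sets. The role of squared step sizes goes back to Br\'ezis and Lions \cite{BL}.

We replace $1/R$ by an arbitrary sequence $(\gamma_n)\subset(0,\infty)$. Put $g_n:=\min\{1,\gamma_n\}^2$. An \emph{interval} is a finite interval of natural numbers, and we write $a(I):=\sum_{j\in I}a_j$ and $g(I):=\sum_{j\in I}g_j$. For $E\subseteq\N$ let
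\[
w_n:=\prod_{j<n}(1-a_j)^{-1},\qquad \pi_n(E):=\frac1{w_n}\sum_{j\in E,\ j<n}a_jw_{j+1}.
\]
Since $a_jw_{j+1}=w_{j+1}-w_j$, we have $\pi_n(\N)=1-1/w_n$. If $a_n=1/(n+2)$, then $\pi_n(E)=|E\cap[0,n)|/(n+1)$.

\begin{definition}
Let $M\in\N^+:=\N\setminus\{0\}$. A nonempty interval $I$ with $g(I)\ge Ma(I)$ is an \emph{$M$-witness for $n$}
\begin{itemize}
\item \emph{of type $0$} if $\max I=n$ and $|I|\,a(I)\le1/M$;
\item \emph{of type $L\in\N^+$} if $\min I=n$ and $|I|\,a(I)\le L$.
\end{itemize}
Let $G_L(M)$ be the set of all $n$ that have an $M$-witness of type $L$.
\end{definition}

Our only hypothesis is
\begin{equation}\label{C}\tag{$C_\star$}
\lim_{n\to\infty}\pi_n\Big(\bigcup_{L\in\N}G_L(\Phi(L))\Big)=1\qquad\text{for every }\Phi:\N\to\N^+.
\end{equation}

\begin{theorem}\label{t:main}
For any $(\alpha_n),(\lambda_n)\subset(0,1)$ and $(\gamma_n)\subset(0,\infty)$ the following are equivalent.
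\begin{enumerate}[(i)]
\item $y_n\to P_Su$ for all $H,\A,\B,u,y_0$ and all step sizes with $\min\{\beta_n,\mu_n\}\ge\gamma_n$.
\item Condition \eqref{C} holds.
\end{enumerate}
If \eqref{C} holds, then $(y_n)$ has a rate of metastability that is computable from a modulus for \eqref{C}, a function bounding the step sizes from above, and a bound on the distances from $u$ and $y_0$ to a common zero. If \eqref{C} fails while $a_n\to0$ and $\sum a_n=\infty$, then some such iteration in $\ell^2$ diverges.
\end{theorem}

In the setting of Theorem~\ref{t:BM}, singletons are witnesses of type $0$. Our rate then needs $O(k^2)$ iterations of a function that calls $f$ once (Corollary~\ref{c:simple}). The rate in \cite{DP} needs of the order of $k^4$ iterations of a function that is itself defined by iterating $f$. In general, \eqref{C} allows both step sizes to be arbitrarily small at all indices outside a set of density zero (Remark~\ref{r:ex}).

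The idea is as follows. On a typical interval $I$ the squared displacements of the iteration sum to $O(a(I))$. If $g(I)$ is much larger than $a(I)$, some iterate in $I$ must be an approximate common zero. By Cauchy--Schwarz, as in the study of quasi-cyclic orders \cite{T}, the path over $I$ has length $O(\sqrt{|I|a(I)})$. For type $0$ this length is small. For type $L$ it is only bounded, and we show that monotonicity then prevents weak limits from entering $S$ along the path. We make this finitary by a Ramsey argument in the manner of \cite{BS}. The replacement of $P_Su$ by nearly optimal approximate zeros comes from Kohlenbach \cite{K11}, and the recursion defining our rate resembles the update procedures of \cite{A}. The counterexample uses a slow drift through an orthonormal sequence, an idea familiar from Hundal's example \cite{H}.

Section~\ref{s:pre} contains the tools. Section~\ref{s:meta} constructs the rate, and Section~\ref{s:nec} proves necessity. Section~\ref{s:fin} settles the finite-dimensional problem. Examples, error terms and a correction to \cite{DP} are in Section~\ref{s:final}.

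\section{Preliminaries}\label{s:pre}

\subsection{Monotone operators and resolvents}

Recall that $J^\A_\tau=(\mathrm{Id}+\tau\A)^{-1}$ and $\mathrm{Id}-J^\A_\tau$ are firmly nonexpansive \cite{BC}. Hence the residuals
\[
\rho_\A(x):=\norm{x-J^\A_1x},\qquad\rho_\B(x):=\norm{x-J^\B_1x},\qquad\rho:=\max\{\rho_\A,\rho_\B\}
\]
are $1$-Lipschitz, and $\rho^{-1}(0)=S$. We denote the closed unit ball by $\Ball$. The following facts are standard.

\begin{lemma}\label{l:res}
\begin{enumerate}[(i)]
\item $\min\{1,\tau\}\rho_\A(x)\le\norm{x-J^\A_\tau x}\le\max\{1,\tau\}\rho_\A(x)$, and likewise for $\B$.
\item If $\bar x$ is the mean of finitely many $x_i\in\Ball$ with $\rho(x_i)\le\eta\le1$, then $\rho(\bar x)\le3\sqrt\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $r=x-J_1^\A x$ and $r'=x-J^\A_\tau x$. Monotonicity gives $\ip{r'-\tau r,r-r'}\ge0$, so $(\norm{r'}-\norm r)(\norm{r'}-\tau\norm r)\le0$.

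(ii) Let $Y=\mathrm{Id}-J_1^\A$. Then $\norm{Y\bar x-Yx_i}^2\le\ip{Y\bar x-Yx_i,\bar x-x_i}$. The mean of the right side equals the mean of $\ip{Yx_i,x_i-\bar x}$, which is at most $2\eta$. So $\norm{Y\bar x}\le\eta+\sqrt{2\eta}$. The same holds for $\B$.
\end{proof}

\subsection{Quantitative notions}

Since $g(I)\le|I|$, an $M$-witness $I$ satisfies
\begin{equation}\label{e:small}
a(I)\le1/M\quad\text{(type $0$)},\qquad a(I)\le\sqrt{L/M}\quad\text{(type $L\ge1$)}.
\end{equation}
In particular, for fixed $L$ the sets $G_L(M)$ decrease to $\emptyset$ as $M\to\infty$.

\begin{definition}
A \emph{modulus} for \eqref{C} is a pair of $\N$-valued functionals $(\Lambda,\nu)$ such that, for all $D\in\N^+$ and $\Phi:\N\to\N^+$,
\[
\forall n\ge\nu(D,\Phi)\quad\pi_n\Big(\bigcup_{L\le\Lambda(D,\Phi)}G_L(\Phi(L))\Big)\ge1-\frac1D,
\]
and $\Lambda(D,\cdot)$ is continuous, i.e.\ its value at each $\Phi$ is determined by finitely many values of $\Phi$.
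\end{definition}

\begin{lemma}\label{l:mod}
Condition \eqref{C} holds if and only if it has a modulus.
\end{lemma}
\begin{proof}
A modulus clearly gives \eqref{C}. Conversely, assume \eqref{C} and fix $D,\Phi$. We claim that some $j$ satisfies $\pi_n(\bigcup_{L\le j}G_L(\Phi(L)))\ge1-1/D$ for all $n\ge j$. Otherwise, for each $j$ this fails at some $n_j\ge j$. Choose $\Phi'(L)\ge\Phi(L)$ so large that $G_L(\Phi'(L))$ misses $[0,n_j]$ for all $j<L$. Then $\pi_{n_j}(\bigcup_LG_L(\Phi'(L)))<1-1/D$ for all $j$, contradicting \eqref{C}. Let both $\Lambda(D,\Phi)$ and $\nu(D,\Phi)$ be the least $j$ as in the claim. It is determined by $\Phi(0),\dots,\Phi(j)$.
\end{proof}

As in \cite[$(Q_5)$]{DP}, $t:\N\to\N^+$ denotes a nondecreasing function with $\max\{\beta_n,\mu_n\}\le t(n)$. Such a function always exists, and a rate must take it into account (Remark~\ref{r:t}).

\subsection{Quantitative lemmas}

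Let $q\in S$ and let $N\in\N^+$ bound $\norm{u-q}$ and $\norm{y_0-q}$. The substitution $x\mapsto(x-q)/N$, with the operators $N^{-1}\A(q+N\,\cdot)$ and $N^{-1}\B(q+N\,\cdot)$, preserves \eqref{MAR} and its parameters. It divides distances and residuals by $N$. In the lemmas and proofs below we therefore assume that
\[
0\in S\quad\text{and}\quad u,y_0\in\Ball.
\]
Put $(\theta_{2n},\tau_{2n}):=(\alpha_n,\beta_n)$, $(\theta_{2n+1},\tau_{2n+1}):=(\lambda_n,\mu_n)$, and
\[
z_m:=\theta_mu+(1-\theta_m)y_m,\qquad d_m:=z_m-y_{m+1},\qquad\omega_j:=\norm{d_{2j}}+\norm{d_{2j+1}}+4a_j.
\]
Then $y_m,z_m,d_m\in\Ball$. The vector $d_m/\tau_m$ lies in $\A y_{m+1}$ for even $m$ and in $\B y_{m+1}$ for odd $m$. Since $\norm{z_m-y_m}\le2\theta_m$, the number $\omega_j$ bounds the length of the polygon $y_{2j},z_{2j},y_{2j+1},z_{2j+1},y_{2j+2}$. For $p\in\Ball$ define
\begin{gather*}
\ell_m(p):=\norm{z_m-p}^2-\norm{y_{m+1}-p}^2=\norm{d_m}^2+2\ip{d_m,y_{m+1}-p},\\
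\Delta_j(p):=\ell_{2j}(p)^++\ell_{2j+1}(p)^+,\qquad b_j:=\min\{\norm{u-y_{2j}}^2,\norm{u-y_{2j+1}}^2\}.
\end{gather*}
As $\ip{d_m,y_{m+1}}\ge0$, we have
\begin{equation}\label{e:diss}
\norm{d_m}^2\le\ell_m(0)\le\norm{y_m}^2-\norm{y_{m+1}}^2+\theta_m(2\norm{y_m}+\theta_m).
\end{equation}

\begin{lemma}\label{l:basic}
Let $p\in\Ball$, $F\in\N$ and $e:=6t(F)\rho(p)$. Then $\ell_m(p)\ge-e$ for $m\le2F+1$, and for $n\le F$
\begin{equation}\label{e:basic}
\norm{y_{2n}-p}^2+\frac1{w_n}\sum_{j<n}w_j\Delta_j(p)\le\frac4{w_n}+\sum_{j<n}\pi_n(\{j\})\big(\norm{u-p}^2-(1-a_j)b_j\big)+2Fe\le4+2Fe.
\end{equation}
\end{lemma}
\begin{proof}
Let $p'\in\Ball$ be the image of $p$ under the resolvent used at step $m$. Monotonicity gives $\ip{d_m-(p-p'),y_{m+1}-p'}\ge0$. With Lemma~\ref{l:res}(i) it follows that
\[
\ip{d_m,y_{m+1}-p}\ge\ip{p-p',y_{m+1}-p'-d_m}\ge-3t(F)\rho(p),
\]
which proves the first claim. Next,
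\begin{equation}\label{e:half}
\norm{y_{m+1}-p}^2=(1-\theta_m)\norm{y_m-p}^2+\theta_m\norm{u-p}^2-\theta_m(1-\theta_m)\norm{u-y_m}^2-\ell_m(p).
\end{equation}
Combine the cases $m=2j$ and $m=2j+1$, using $(1-\lambda_j)\alpha_j+\lambda_j=a_j$ and $1-\alpha_j,1-\lambda_j\ge1-a_j$:
\[
\norm{y_{2j+2}-p}^2\le(1-a_j)\big(\norm{y_{2j}-p}^2-a_jb_j-\Delta_j(p)\big)+a_j\norm{u-p}^2+2e.
\]
Multiply by $w_{j+1}$, sum over $j<n$ and divide by $w_n$.
\end{proof}

The next lemma provides a finite substitute for weak limits.

\begin{lemma}\label{l:ramsey}
Let $r,Q\in\N^+$, $T:=16Q^4$, $c:=(2T)^{r^2}$ and $\mathcal R(r,Q):=c^{2cT}$. Let $v_i^l\in\Ball$ for $1\le i\le\mathcal R(r,Q)$ and $1\le l\le r$. There are sets $J,J'$ of $T$ indices each, with $\max J<\min J'$, such that the means $\bar v^l$ over $J$ and $\tilde v^l$ over $J'$ satisfy
\[
\norm{\bar v^l-\tilde v^l}\le Q^{-2},\qquad|\ip{v_i^l,v_{i'}^{l'}}-\ip{\bar v^l,\bar v^{l'}}|\le Q^{-2}
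\]
for all $l,l'$ and all distinct $i,i'\in J$.
\end{lemma}
\begin{proof}
Divide the real segment $[-1,1]$ into $2T$ cells of length $1/T$. Colour a pair $i<i'$ by the cells containing the $r^2$ numbers $\ip{v_i^l,v_{i'}^{l'}}$. By the standard bound in Ramsey's theorem, a $c$-colouring of the pairs from $c^{2cT}$ points has a monochromatic set of size $2T$. Let $J,J'$ be its lower and upper halves.

If $s$ is the left endpoint of the cell for $(l,l)$, then $\norm{\bar v^l}^2,\norm{\tilde v^l}^2\le s+3/T$ and $\ip{\bar v^l,\tilde v^l}\ge s$. Hence $\norm{\bar v^l-\tilde v^l}^2\le6/T$. For $i<i'$, the number $\ip{v_i^l,v_{i'}^{l'}}$ is within $1/T$ of $\ip{\bar v^l,\tilde v^{l'}}$, and so within $1/T+\sqrt{6/T}\le Q^{-2}$ of $\ip{\bar v^l,\bar v^{l'}}$. For $i>i'$ interchange $l$ and $l'$.
\end{proof}

A \emph{$(P,h)$-path} from $y_{m_0}$ to $y_{m_1}$, where $m_0\le m_1$, is a segment of the iteration such that, with sums over $m_0\le m<m_1$,
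\[
\sum\norm{d_m}\le P,\qquad\sum\ell_m(0)\le h^2,\qquad\sum\norm{z_m-y_m}\le h^2.
\]

\begin{lemma}\label{l:path}
Let $P,D\in\N^+$, $Q:=1600PD^2$, $h:=1/Q$ and $R:=\mathcal R(3PQ+4,Q)$. For $1\le i\le R$ let a $(P,h)$-path from $v_i$ to $x_i$ be given, and suppose that
\begin{equation}\label{e:cross}
\ip{x_i-v_i,x_{i'}}\le h^2\qquad(i<i').
\end{equation}
Then there are nonempty $J,J'$ with $\max J<\min J'$ such that the mean $\bar v$ of $(v_i)_{i\in J}$ and the mean $\tilde x$ of $(x_i)_{i\in J'}$ satisfy $\norm{\bar v-\tilde x}\le1/(4D)$.
\end{lemma}
\begin{proof}
On each path $\norm{d_m}\le h$, by \eqref{e:diss}. Cut the path into pieces, closing a piece as soon as its sum of $\norm{d_m}$ reaches $h$. After adding empty pieces there are exactly $r:=PQ+1$ pieces, each with $\sum\norm{d_m}\le2h$. Let $v_i=v_i^0,\dots,v_i^r=x_i$ be the cut points. For the piece from $v_i^l$ to $v_i^{l+1}$, let $\mathbf a_i^l$ and $\mathbf b_i^l$ be the sums of its $d_m$ with $m$ even and odd, respectively. These have norm at most $2h$, and every iterate of the piece is within $3h$ of $v_i^l$. Also
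\begin{equation}\label{e:rest}
\sum_{l<r}\norm{v_i^{l+1}-v_i^l+\mathbf a_i^l+\mathbf b_i^l}\le h^2.
\end{equation}

We claim that for all $i,i',l$
\begin{equation}\label{e:min}
\min\{\ip{\mathbf a_i^l,v_{i'}^l},\ip{\mathbf a_{i'}^l,v_i^l}\}\le7h^2.
\end{equation}
Let $m$ and $m'$ range over the even steps of the two pieces; the claim is trivial if either piece has none. Put $T=\sum\tau_m$ and $y=T^{-1}\sum\tau_my_{m+1}$, and define $T',y'$ likewise. Summing $\ip{\tau_{m'}d_m-\tau_md_{m'},y_{m+1}-y_{m'+1}}\ge0$ over $m,m'$ gives
\[
T'\Big(\sum\ip{d_m,y_{m+1}}-\ip{\mathbf a_i^l,y'}\Big)+T\Big(\sum\ip{d_{m'},y_{m'+1}}-\ip{\mathbf a_{i'}^l,y}\Big)\ge0.
\]
One bracket, say the first, is nonnegative. Then $\ip{\mathbf a_i^l,y'}\le\sum\ell_m(0)\le h^2$, and $\norm{y'-v_{i'}^l}\le3h$ yields \eqref{e:min}. The same argument applies to $\mathbf b$.

Apply Lemma~\ref{l:ramsey} to the $3r+1$ vectors $v_i^l,\mathbf a_i^l,\mathbf b_i^l$, and denote means over $J$ by bars. From \eqref{e:min} we get $\ip{\bar{\mathbf a}^l,\bar v^l}\le8h^2$ and $\ip{\bar{\mathbf b}^l,\bar v^l}\le8h^2$. Together with \eqref{e:rest} this gives
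\[
\norm{\bar x}^2-\norm{\bar v}^2\ge2\sum_{l<r}\ip{\bar v^{l+1}-\bar v^l,\bar v^l}\ge-32rh^2-2h^2.
\]
From \eqref{e:cross} and Lemma~\ref{l:ramsey} we get $\ip{\bar x-\bar v,\bar x}\le3h^2$. Therefore
\[
\norm{\bar v-\bar x}^2=\norm{\bar v}^2-\norm{\bar x}^2+2\ip{\bar x-\bar v,\bar x}\le32rh^2+8h^2\le72Ph.
\]
Finally, $\norm{\bar v-\tilde x}\le\sqrt{72Ph}+h^2\le10\sqrt{Ph}=1/(4D)$.
\end{proof}

\section{Metastability under the exact condition}\label{s:meta}

In this section $\min\{\beta_n,\mu_n\}\ge\gamma_n$ for all $n$, and $(\Lambda,\nu)$ is a modulus for \eqref{C}. We first define the rate.

\begin{definition}\label{d:rate}
Let $N\in\N^+$, $k\in\N$ and $f:\N\to\N$.
\begin{enumerate}[(i)]
\item Put $D:=64N^2(k+1)^2$, $K_L:=40\cdot2^LD$ and $R_0:=D$. For $L\ge1$ put
\[
Q_L:=1600LK_LD^2,\qquad R_L:=\mathcal R(3LK_LQ_L+4,Q_L).
\]
\item To each finite word $\sigma$ over $\N$ we attach a function $\Phi_\sigma:\N\to\N^+$ and the numbers
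\[
\Lambda_\sigma:=\Lambda(D,\Phi_\sigma),\quad\nu_\sigma:=\nu(D,\Phi_\sigma),\quad F_\sigma:=f(2\nu_\sigma)+1,\quad W_\sigma:=12DF_\sigma t(F_\sigma).
\]
For the empty word, $\Phi_\emptyset(0):=2K_0$ and $\Phi_\emptyset(L):=L(K_LR_LQ_L^2)^2$ for $L\ge1$. The function $\Phi_{\sigma L}$ agrees with $\Phi_\sigma$ except that
\[
\Phi_{\sigma L}(L):=\max\{\Phi_\sigma(L),\,2K_L(6W_\sigma)^4\}.
\]
\item The empty word is \emph{admissible}. The word $\sigma L$ is admissible if $\sigma$ is admissible, $L\le\Lambda_\sigma$, and $L$ occurs fewer than $R_L$ times in $\sigma L$.
\item $\Omega(k,f):=\max\{2\nu_\sigma:\sigma\text{ admissible}\}$.
\end{enumerate}
\end{definition}

There are only finitely many admissible words. Otherwise K\"onig's lemma gives an infinite branch, in which each letter occurs finitely often. Along it each value $\Phi_\sigma(L)$ is eventually constant, so by continuity $\Lambda_\sigma$ is eventually constant. Then only finitely many letters occur, which is absurd. Thus $\Omega$ is well defined and computable from $\Lambda,\nu,t,N$.

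\begin{theorem}\label{t:rate}
Let $N\in\N^+$ satisfy $N\ge\max\{\norm{u-q},\norm{y_0-q}\}$ for some $q\in S$. For all $k\in\N$ and $f:\N\to\N$ there is $n\le\Omega(k,f)$ such that, for all $i,j\in[n,f(n)]$,
\[
\norm{y_i-y_j}\le\frac1{k+1},\qquad\rho(y_i)\le\frac1{k+1},\qquad\norm{u-y_i}\le\dist(u,S)+\frac1{k+1}.
\]
In particular, $y_n\to P_Su$.
\end{theorem}

\begin{corollary}\label{c:simple}
Instead of a modulus, suppose we are given nondecreasing $r,\mathrm A:\N\to\N$ such that $Ma_n\le g_n$ for $n\ge r(M)$, and $\sum_{j\le\mathrm A(i)}a_j\ge i$ for all $i$. Put
\begin{gather*}
\chi(M):=\mathrm A(r(M)+\lceil\ln D\rceil)+1,\qquad F(M):=f(2\chi(M))+1,\\
\Xi(M):=\max\big\{M,\ 80D\big(72DF(M)t(F(M))\big)^4\big\}.
\end{gather*}
Then Theorem~\ref{t:rate} holds with $\Omega(k,f)=2\chi(\Xi^{(D-1)}(80D))$.
\end{corollary}
\begin{proof}
For $j\ge r(M)$, the singleton $\{j\}$ is an $M$-witness of type $0$. For $n\ge\chi(M)$ it follows that $\pi_n(G_0(M))\ge1-\prod_{r(M)\le j<n}(1-a_j)\ge1-1/D$. So $\Lambda:=0$ and $\nu(D,\Phi):=\chi(\Phi(0))$ form a modulus. The admissible words are the strings of fewer than $D$ zeros.
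\end{proof}

This covers the hypotheses of \cite[Theorem~4.3]{DP}. There $g_n=R^{-2}$, and one takes for $r(M)$ an index from which on $\alpha_n,\lambda_n\le1/(2R^2M)$. The lower bound $(Q_8)$ on the weights used in \cite{DP} is not needed.

We turn to the proof of Theorem~\ref{t:rate}, in the normalized setting. Put $\delta:=1/D$, $\eta_\sigma:=1/W_\sigma$ and
\[
\mm_\sigma:=\inf\{\norm{u-x}^2:x\in\Ball,\ \rho(x)\le\eta_\sigma\}.
\]
Since $P_Su\in\Ball$, we have $\mm_\sigma\le\dist(u,S)^2\le1$. By \eqref{e:small}, every $\Phi_\sigma(L)$-witness $I$ of type $L$ has $a(I)\le\delta$. If $F=F_\sigma$ and $\rho(p)\le\eta_\sigma$, then $2Fe\le\delta$ in Lemma~\ref{l:basic}.

Let $X(\sigma,L,n)$ be the set of those $j$ with $b_j<\mm_\sigma-\delta$ that have a $\Phi_\sigma(L)$-witness of type $L$ contained in $[0,n)$. We say that $\sigma$ has an \emph{obstruction of type $L$} if $L\le\Lambda_\sigma$ and $\pi_n(X(\sigma,L,n))>2^{-L}\delta$ for some $n\le F_\sigma$.

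\begin{lemma}\label{l:good}
If $\sigma$ has no obstruction, then $n=2\nu_\sigma$ satisfies the three inequalities of Theorem~\ref{t:rate}.
\end{lemma}
\begin{proof}
Choose $p\in\Ball$ with $\rho(p)\le\eta_\sigma$ and $\norm{u-p}^2\le\min\{1,\mm_\sigma+\delta\}$. Let $\nu_\sigma\le n<F_\sigma$ and $G:=\bigcup_{L\le\Lambda_\sigma}G_L(\Phi_\sigma(L))$. Then $\pi_n(G)\ge1-\delta$, and so $1/w_n\le\delta$.

Let $X$ consist of those $j\in G$ for which one of the corresponding witnesses lies in $[0,n)$. If $j<n$ is the least element of $G\setminus X$, its witness contains $[j,n)$. Hence $\pi_n(G\setminus X)\le a([j,n))\le\delta$, and in all cases $\pi_n(X)\ge1-2\delta$.

Consider the terms $\norm{u-p}^2-(1-a_j)b_j$ in \eqref{e:basic}. All are at most $1$. If $j\in X$ and $b_j\ge\mm_\sigma-\delta$, the term is at most $3\delta$, because $a_j\le\delta$. As there is no obstruction, the remaining indices have $\pi_n$-measure at most $2\delta+\sum_L2^{-L}\delta\le4\delta$. Thus
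\[
\norm{y_{2n}-p}^2\le4\delta+3\delta+4\delta+\delta=12\delta.
\]
Moreover $a_n\le\delta$. This is clear if $n\in G$, and otherwise $a_n=\pi_{n+1}(\{n\})\le1-\pi_{n+1}(G)\le\delta$. So \eqref{e:half} gives $\norm{y_{2n+1}-p}^2\le14\delta$.

Consequently $\norm{y_i-p}\le\varepsilon:=4\sqrt\delta=1/(2N(k+1))$ for all $i\in[2\nu_\sigma,f(2\nu_\sigma)]$. Also $\rho(p)\le\varepsilon$ and $\norm{u-p}\le\dist(u,S)+\varepsilon$. The three inequalities follow on undoing the normalization.
\end{proof}

\begin{lemma}\label{l:select}
Let $\sigma$ have an obstruction of type $L$. Put $M:=\Phi_\sigma(L)$ and $\kappa:=\sqrt{2K_L/M}\le1$. Let $Z$ be a set of at most $R_L$ points $p\in\Ball$ with $\rho(p)\le\eta_\sigma$. Then there are an index $j$ with $b_j<\mm_\sigma-\delta$, an $M$-witness $I$ of type $L$ for $j$, and $j'\in I$ such that
\[
\sum_{l\in I}\Delta_l(0)\le K_La(I),\qquad\sum_{l\in I}\Delta_l(p)\le R_LK_La(I)\quad(p\in Z),\qquad\rho(y_{2j'+1})\le3\kappa.
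\]
\end{lemma}
\begin{proof}
Take $n\le F_\sigma$ such that $X:=X(\sigma,L,n)$ has $\pi_n(X)>2^{-L}\delta$. For each $j\in X$ choose a witness $I_j\subseteq[0,n)$. Put $\Delta_l:=\Delta_l(0)+R_L^{-1}\sum_{p\in Z}\Delta_l(p)$. By \eqref{e:basic}, $\sum_{l<n}w_l\Delta_l\le10w_n$.

Suppose that $\sum_{l\in I_j}\Delta_l>K_La(I_j)$ for every $j\in X$. A minimal subfamily $\mathcal I$ of these intervals with the same union covers each point at most twice. Since $a(I)\le1/2$, we have $w_{l+1}\le2w_{\min I}$ for $l\in I\in\mathcal I$. Therefore
\[
w_n\pi_n(X)\le\sum_{I\in\mathcal I}2w_{\min I}\,a(I)\le\frac4{K_L}\sum_{l<n}w_l\Delta_l\le2^{-L}\delta w_n,
\]
a contradiction. So some $I=I_j$ satisfies the first two inequalities.

Now $\sum_{l\in I}(\Delta_l(0)+a_l)\le2K_La(I)\le\kappa^2g(I)$, so some $j'\in I$ has $\Delta_{j'}(0)+a_{j'}\le\kappa^2g_{j'}$. By \eqref{e:diss} and Lemma~\ref{l:res}(i), $\rho_\A(z_{2j'})\le\kappa$ and $\rho_\B(z_{2j'+1})\le\kappa$. Both points are within $2\kappa$ of $y_{2j'+1}$.
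\end{proof}

Call words $\sigma_1,\dots,\sigma_{R_L}$ an \emph{$L$-chain} if each has an obstruction of type $L$, and $\sigma_iL$ is a prefix of $\sigma_{i'}$ whenever $i<i'$. We show that there are no chains. For a chain write $\eta_i,\mm_i,M_i,\kappa_i$ for the quantities attached to $\sigma_i$, and put $K:=K_L$ and $R:=R_L$. Definition~\ref{d:rate}(ii) gives
\begin{equation}\label{e:scale}
\kappa_{i'}\le\eta_i^2/36\qquad(i<i').
\end{equation}

\subsection{First case}

\begin{lemma}\label{l:case1}
There is no $0$-chain.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:select} to $\sigma_i$ with $Z=\emptyset$. Choose $v_i\in\{y_{2j},y_{2j+1}\}$ with $\norm{u-v_i}^2<\mm_i-\delta$. By Cauchy--Schwarz,
\[
\sum_{l\in I}\omega_l\le\sqrt{2K|I|a(I)}+4a(I)\le\kappa_i+4/M_i\le2\kappa_i.
\]
Hence $\rho(v_i)\le5\kappa_i$. For $i\ge2$ this is at most $\eta_{i-1}$, so $\mm_{i-1}<\mm_i-\delta$. Also $\mm_1>\delta$. Thus $\mm_D>1$, which is impossible.
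\end{proof}

\subsection{Second case}

\begin{lemma}\label{l:case2}
There is no $L$-chain with $L\ge1$.
\end{lemma}
\begin{proof}
We choose points $v_i,x_i$ for $i=R,R-1,\dots,1$, with $\rho(x_i)\le3\kappa_i$. By \eqref{e:scale}, Lemma~\ref{l:select} applies to $\sigma_i$ with $Z=\{x_{i'}:i'>i\}$. Take $v_i\in\{y_{2j},y_{2j+1}\}$ with $\norm{u-v_i}^2<\mm_i-\delta$, and put $x_i:=y_{2j'+1}$. Since $j=\min I$, the iterate $v_i$ does not come after $x_i$.

Let $h:=1/Q_L$. By \eqref{e:small} and the choice of $\Phi_\emptyset(L)$, we have $RKa(I)\le h^2$. On the segment from $v_i$ to $x_i$,
\[
\sum\norm{d_m}\le\sqrt{2K|I|a(I)}\le LK,\qquad\sum\ell_m(0)\le Ka(I),\qquad\sum\norm{z_m-y_m}\le4a(I).
\]
So this segment is an $(LK,h)$-path. Since $-2\ip{d_m,p}=\ell_m(p)-\ell_m(0)\le\ell_m(p)^+$, for $i'>i$ we also have
\[
\ip{x_i-v_i,x_{i'}}\le4a(I)+\tfrac12RKa(I)\le h^2.
\]
Take $J,J',\bar v,\tilde x$ from Lemma~\ref{l:path}. By \eqref{e:scale} and Lemma~\ref{l:res}(ii), $\rho(\tilde x)\le\eta_i$ for all $i\in J$. Hence, using convexity for the last inequality,
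\[
\max_{i\in J}\mm_i\le\norm{u-\tilde x}^2\le\norm{u-\bar v}^2+4\norm{\bar v-\tilde x}\le\norm{u-\bar v}^2+\delta<\max_{i\in J}\mm_i.
\]
This is a contradiction.
\end{proof}

\subsection{Combining the cases}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Suppose that every admissible word has an obstruction. Starting from the empty word, repeatedly append the type of an obstruction of the current word. Eventually the word ceases to be admissible. This can only happen because some $L$ has been appended $R_L$ times, and the words to which it was appended form an $L$-chain. That contradicts Lemmas~\ref{l:case1} and~\ref{l:case2}. So Lemma~\ref{l:good} applies to some admissible word.

Being metastable, $(y_n)$ is Cauchy and has a limit $y$. Taking $f(n)=n+k$ and letting $k\to\infty$ gives $\rho(y)=0$ and $\norm{u-y}\le\dist(u,S)$. So $y=P_Su$.
\end{proof}

\section{Necessity of the condition}\label{s:nec}

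\subsection{A comparison lemma}

\begin{remark}\label{r:triv}
Whatever the step sizes, convergence to $P_Su$ for all data on $H=\R$ forces $\sum a_n=\infty$ and $a_n\to0$. Indeed, $\A=\B=0$, $u=0$, $y_0=1$ give $y_{2n}=1/w_n$. If $\A=0$, $\B$ is the normal cone of $\{0\}$, $u=1$ and $y_0=0$, then $S=\{0\}$ and $y_{2n+1}=\alpha_n$. Interchanging the operators gives $y_{2n+2}=\lambda_n$.
\end{remark}

For the rest of this section assume $a_n\to0$ and $\sum a_n=\infty$. A \emph{comparison} on an interval $I$ consists of points $\xi_j\in\Ball$ for $\min I-1\le j\le\max I$, and vectors $p_j\in\beta_j\A\xi_j$ and $q_j\in\mu_j\B\xi_j$ for $j\in I$. Its \emph{cost} is
\[
\sum_{j\in I}\big(\norm{p_j}^2+\norm{q_j}^2+\norm{\xi_{j-1}-\xi_j-p_j-q_j}\big).
\]
We call the last summand the \emph{defect} at $j$.

\begin{lemma}\label{l:comp}
Suppose that $\ip{v,x}=0$ whenever $v\in\A x\cup\B x$, and that $y_n\to0$. Let $I_1,I_2,\dots$ be intervals with $\min I_i\to\infty$ and $\sup_ia(I_i)<\infty$, carrying comparisons of uniformly bounded cost. Then
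\[
\limsup_i\sum_{j\in I_i}(\alpha_j+\lambda_j)\ip{u,\xi_j}\le0.
\]
\end{lemma}
\begin{proof}
Monotonicity gives $-\ip{d_{2j},\xi_j}\ge\ip{p_j,y_{2j+1}}$ and $-\ip{d_{2j+1},\xi_j}\ge\ip{q_j,y_{2j+2}}$. Let $\zeta_i:=\sup\{\norm{y_m}:m\ge2\min I_i\}$, so that $\zeta_i\to0$. For $j\in I_i$,
\begin{align*}
\ip{y_{2j+2},\xi_j}-\ip{y_{2j},\xi_{j-1}}&=\ip{y_{2j+2}-y_{2j},\xi_j}+\ip{y_{2j},\xi_j-\xi_{j-1}}\\
&\ge(\alpha_j+\lambda_j)(\ip{u,\xi_j}-\zeta_i)-(\norm{p_j}+\norm{q_j})\omega_j-\zeta_i\norm{\xi_{j-1}-\xi_j-p_j-q_j}.
\end{align*}
Summed over $I_i$, the left side is at most $2\zeta_i$. By \eqref{e:diss}, $\sum_{j\in I_i}\omega_j^2\to0$. The claim follows from Cauchy--Schwarz.
\end{proof}

\subsection{The operators}

Suppose that \eqref{C} fails for $\Phi$, and let $E:=\N\setminus\bigcup_LG_L(\Phi(L))$. Then $\limsup\pi_n(E)>0$, and in particular $E$ is infinite. For each $L\ge1$ there is a finite $\Psi(L)$ such that
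\begin{equation}\label{e:Psi}
\min I\in E,\quad|I|a(I)\le L\quad\Longrightarrow\quad\sum_{j\in I}\gamma_j^2\le\Psi(L)a(I).
\end{equation}
Indeed, such intervals satisfy $g(I)<\Phi(L)a(I)$ and $a(I)^2\le L\max_Ia_j$, and only finitely many start at any given point. So all but finitely many have $g(I)<1$, and then $g_j=\gamma_j^2$ on $I$.

Choose $\varepsilon_i>0$ with
\[
\varepsilon_0\le1,\qquad\varepsilon_{i+1}\le\varepsilon_i/100,\qquad\varepsilon_i^2\,2^{i+1}\Psi(4^{i+1})\le2^{-i}.
\]
Let $H=\ell^2(\N)$, with basis $(\e_i)$ and coordinates $x(i)$. Let $\mathcal N$ be the normal cone operator of the cone of nonnegative sequences. Thus $v\in\mathcal Nx$ means $x\ge0$, $v\le0$ and $\ip{v,x}=0$. Define skew linear operators by
\[
(Ux)(i):=\varepsilon_ix(i+1)-\varepsilon_{i-1}x(i-1),\qquad Vx:=x(0)\sum_{l\ge1}\varepsilon_l\e_l-\Big(\sum_{l\ge1}\varepsilon_lx(l)\Big)\e_0,
\]
where the second term of $(Ux)(0)$ is omitted. Then $\norm U\le2$ and $\norm V\le\varepsilon_0$. Put
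\[
\A:=V+\mathcal N,\qquad\B:=U-V+\mathcal N,\qquad u:=y_0:=\e_0.
\]
Each operator is the sum of a bounded monotone linear map and a normal cone, hence maximal monotone. Both satisfy the orthogonality hypothesis of Lemma~\ref{l:comp}. If $0\in\A x$, then $x\ge0$ and $Vx\ge0$, so $x=x(0)\e_0$. If also $0\in\B x$, then $0\le((U-V)x)(1)=-(\varepsilon_0+\varepsilon_1)x(0)$. Thus $S=\{0\}$.

For $\xi\ge0$ in $\Ball$, $\mu>0$ and $b\ge0$, let $\xi':=(\mathrm{Id}+\mu U+bV+\mathcal N)^{-1}\xi$. Then
\begin{equation}\label{e:step}
\xi'=(\xi-\mu U\xi'-bV\xi')^+,\qquad\norm{\xi'}^2=\norm\xi^2-\norm{\xi-\xi'}^2.
\end{equation}
With $\beta:=\mu+b$ we can write $\xi-\xi'=p+q$, where $p\in\beta\A\xi'$ and $q\in\mu\B\xi'$. Since the normal component can be assigned to either summand, we may prescribe either $p=\beta V\xi'$ or $q=\mu(U-V)\xi'$. So \eqref{e:step} gives a step of a comparison with no defect.

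\begin{lemma}\label{l:gap}
There is a constant $C$ with the following property. For all sufficiently large consecutive elements $n<n'$ of $E$, there are step sizes $\beta_j,\mu_j\ge\gamma_j$ and a comparison on $[n,n')$ with $\xi_j\ge0$, $\xi_{n-1}=\xi_{n'-1}=\e_0$ and cost at most $Cs$, where
\[
s:=\min\Big\{a([n,n']),\ \sup_{j\ge n}\sqrt{a_j}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $M:=\Phi(0)$, $T:=\lfloor1/(Ms)\rfloor-1$ and $T_i:=2^iT$. For large $n$ we have $T\ge10^4$ and $1/T\le2Ms$. It suffices to obtain cost $O(1/T)$; all implied constants are absolute.

Call the last $\min\{T,n'-n\}$ indices of $[n,n')$ the \emph{return phase}. Divide the preceding indices into consecutive \emph{phases} $0,1,\dots$, where phase $i$ has $T_i$ indices, except that the last one may be incomplete. Every interval $I\subseteq[n,n']$ satisfies $a(I)\le\max\{s,|I|s^2\}$. The union $I$ of phases $0,\dots,i$ has $|I|\le2^{i+1}/s$, so $a(I)\le2^{i+1}s$ and $|I|a(I)\le4^{i+1}$. By \eqref{e:Psi} and Cauchy--Schwarz,
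\begin{equation}\label{e:out}
\varepsilon_i^2\sum_{\text{phase }i}\gamma_j^2\le1/T_i,\qquad\varepsilon_i\sum_{\text{phase }i}\gamma_j\le1.
\end{equation}
The return phase together with $n'$ is an interval $I$ with $a(I)\le s$ and $|I|a(I)\le1/M$. As $n'\notin G_0(M)$, we have $g(I)<Ms\le1/T$. Hence
\begin{equation}\label{e:back}
\sum_{\text{return}}\gamma_j^2\le1/T,\qquad\sum_{\text{return}}\gamma_j\le1.
\end{equation}

\emph{Moving away from $\e_0$.} In phase $i$ put $\beta_j=\mu_j:=\gamma_j+10/(T_i\varepsilon_i)$, and obtain $\xi_j$ from $\xi_{j-1}$ by \eqref{e:step} with $b=0$. By \eqref{e:out}, over phase $i$ we have $\varepsilon_i^2\sum\mu_j^2\le121/T_i$ and $\varepsilon_i\sum\mu_j\le11$. If the phase is complete, then also $\varepsilon_i\sum\mu_j\ge10$.

We show by induction on $i$ that the coordinates below $i$ vanish at the start of phase $i$. Assume this up to $i$. By \eqref{e:step}, an initial block of zero coordinates remains zero. So in phase $i$
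\begin{equation}\label{e:move}
\norm{\xi_j-\xi_{j-1}}\le2\mu_j\varepsilon_i,\qquad\norm{V\xi_j}\le2\varepsilon_i,
\end{equation}
and the corresponding bounds hold in the earlier phases. Thus $\norm{\xi_j}^2\ge1-968/T$, and $\norm{\xi_j}\ge3/4$.

Next, $\xi_j(l)\le\xi_{j-1}(l)+\mu_j\varepsilon_{l-1}$ for $l\ge1$, and the $\mu_j$ of phases $0,\dots,i$ sum to at most $12/\varepsilon_i$. So in phase $i$ we have $\sum_{l\ge i+2}\xi_j(l)\le12/99<1/4$. Consequently
\[
\xi_j(i)+\xi_j(i+1)\ge1/2,\qquad\norm{\xi_j}_1\le2.
\]
If coordinate $i$ is still positive at the end of a complete phase $i$, it is positive throughout the phase. By \eqref{e:step}, each step then increases $\xi(i+1)-\xi(i)$ by at least
\[
\mu_j\varepsilon_i(\xi_j(i)+\xi_j(i+1))-\mu_j\varepsilon_{i+1}\ge0.49\,\mu_j\varepsilon_i.
\]
The total increase is at least $4.9$, which is impossible in $\Ball$. This completes the induction. With $p_j:=\beta_jV\xi_j$, the bounds \eqref{e:move} show that these phases have total cost $O(\sum_i1/T_i)=O(1/T)$.

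\emph{Returning to $\e_0$.} Put $\mu_j:=\gamma_j$ and $h:=10/T$. As long as $\xi:=\xi_{j-1}$ has distance greater than $h$ from the ray $\R_+\e_0$, use \eqref{e:step} with some $b\ge0$ for which
\[
h\le\norm{\xi'-\xi}\le\max\{h,2\mu_j\}.
\]
To see that $b$ exists, note first that $\xi'$ is $\norm V$-Lipschitz in $b$, because resolvents are nonexpansive. For $b=0$ we have $\norm{\xi'-\xi}\le2\mu_j$. Moreover $1\ge\xi'(0)\ge b\sum_{l\ge1}\varepsilon_l\xi'(l)-\mu_j$. So as $b\to\infty$, we have $\xi'(l)\to0$ for each $l\ge1$, and $\liminf\norm{\xi'-\xi}>h$.

Let $\varphi(x):=\sum_{l\ge1}x(l)-x(0)$. By \eqref{e:step}, a coordinate $l\ge1$ increases by at most $\mu_j|(U\xi')(l)|$, and coordinate $0$ decreases by at most $\mu_j|(U\xi')(0)|$. As $\norm{U\xi'}_1\le3$, we stay in $\ell^1$ and
\[
\norm{\xi'-\xi}\le\norm{\xi'-\xi}_1\le\varphi(\xi)-\varphi(\xi')+6\mu_j.
\]
Initially $\varphi\le2$, and always $\varphi\ge-1$. By \eqref{e:back} these steps have total length at most $9$, so there are at most $0.9T$ of them. Hence $\xi_{j-1}$ is within $h$ of the ray for some $j$ in the return phase. If $n'-n\le T$, this holds at once.

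From that index on put
\[
\xi_j:=\e_0,\qquad\beta_j:=\mu_j(1+\varepsilon_0/\varepsilon_1),\qquad q_j:=-p_j:=\mu_j(U-V)\e_0.
\]
This is legitimate because $\e_0$ is a fixed point of \eqref{e:step} for $b=\mu_j\varepsilon_0/\varepsilon_1$. Only the first such index $j$ has a defect, namely $\norm{\xi_{j-1}-\e_0}\le2h+1-\norm{\xi_{j-1}}$. This is $O(1/T)$, since $1-\norm{\xi_{j-1}}^2$ is the sum of the preceding squared displacements. Taking $q_j:=\mu_j(U-V)\xi_j$ throughout the return phase, we see that the rest of its cost is $O(Th^2+\sum\gamma_j^2)=O(1/T)$.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemma~\ref{l:mod} and Theorem~\ref{t:rate} give (ii)$\Rightarrow$(i) and the rate. By Remark~\ref{r:triv}, it remains to find a divergent iteration when $a_n\to0$, $\sum a_n=\infty$ and \eqref{C} fails. Use the operators above and the step sizes of Lemma~\ref{l:gap}, with $\beta_j=\mu_j=\gamma_j$ at the finitely many other indices.

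Partition $\N$ into consecutive intervals $B_i$ with $1\le a(B_i)\le2$. For $n\in B_i$ we have $\pi_n(E)\le\sum_{l\le i}\exp(1+l-i)\,a(E\cap B_l)$. So $a(E\cap B_i)\ge c$ for some $c>0$ and infinitely many $i$. For these $i$, let $I_i:=[\min(E\cap B_i),\max(E\cap B_i))$. For large $i$, concatenating the comparisons of Lemma~\ref{l:gap} gives one on $I_i$ of cost at most $2Ca(B_i)\le4C$. All $\ip{u,\xi_j}$ are nonnegative. Also $\xi_n\to\e_0$ along $E$, since the cost of a single gap tends to $0$. Hence
\[
\liminf_i\sum_{j\in I_i}(\alpha_j+\lambda_j)\ip{u,\xi_j}\ge c,
\]
and Lemma~\ref{l:comp} shows that $y_n\not\to0=P_Su$.

To exclude every other limit, choose $n_i,m_i$ with $2n_i+2\le m_i\le2n_{i+1}$, $\inf_i\norm{y_{m_i}}>0$ and $\prod_{2n_i+2\le m<m_i}(1-\theta_m)\to0$. Raise $\beta_{n_i}$ and $\mu_{n_i}$ to at least $1$, and let $(y'_m)$ be the new iteration. Nonexpansiveness gives $\norm{y'_{m_i}-y_{m_i}}\to0$, so $y'_m\not\to0$. By Lemma~\ref{l:res}(i) at the cycles $n_i$, any limit of $(y'_m)$ would lie in $S=\{0\}$. Hence $(y'_m)$ diverges.
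\end{proof}

\section{The finite-dimensional case}\label{s:fin}

Here each operator may have its own lower bound. Let $(\gamma'_n)\subset(0,\infty)$ and $g'_n:=\min\{1,\gamma'_n\}^2$. For an interval $I$ define
\[
\mathcal E(I):=\inf\Big\{\sum_{j,j+1\in I}(r_{j+1}-r_j)^2+\sum_{r_j>0}g_j+\sum_{r_j<1}g'_j\Big\},
\]
where the infimum is over real $(r_j)_{j\in I}$ with $0\le r_j\le1$. If $\gamma'_n=\gamma_n$ for all $n$, then $\mathcal E(I)=g(I)$.

\begin{theorem}\label{t:fin}
The following are equivalent.
\begin{enumerate}[(i)]
\item $y_n\to P_Su$ for all finite-dimensional $H$, all $\A,\B,u,y_0$, and all $\beta_n\ge\gamma_n$, $\mu_n\ge\gamma'_n$.
\item $a_n\to0$, $\sum a_n=\infty$, and $\mathcal E(I_i)\to\infty$ whenever $\min I_i\to\infty$ and $\inf_ia(I_i)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (ii) and fix $\delta\in(0,1)$. By compactness there is $\varepsilon>0$ such that $x\in\Ball$ and $\rho(x)<2\varepsilon$ imply $\dist(x,S)\le\delta$. For large $n$ take an interval $I$ ending at $n-1$ with $\delta\le a(I)\le2\delta$. Then $\min I\to\infty$ as $n\to\infty$.

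Suppose that $\rho(y_{2j})\ge2\varepsilon$ for all $j\in I$, and put $r_j:=\min\{1,(\rho_\A(y_{2j})/\varepsilon-1)^+\}$. Then $|r_{j+1}-r_j|\le\omega_j/\varepsilon$. If $r_j>0$ then $\rho_\A(y_{2j})>\varepsilon$, and if $r_j<1$ then $\rho_\B(y_{2j})>\varepsilon$. By Lemma~\ref{l:res}(i), both $g_j\rho_\A(y_{2j})^2$ and $g'_j\rho_\B(y_{2j})^2$ are at most $\omega_j^2$. So $\mathcal E(I)\le3\varepsilon^{-2}\sum_I\omega_j^2$, which by \eqref{e:diss} is bounded independently of $n$.

Thus for large $n$ some $j\in I$ has $\dist(y_{2j},S)\le\delta$. Since $\dist(y_{m+1},S)\le\dist(y_m,S)+2\theta_m$, we get $\limsup\dist(y_m,S)\le9\delta$. As $\delta$ is arbitrary, $\liminf b_j\ge\dist(u,S)^2$. Now \eqref{e:basic} and \eqref{e:half} with $p=P_Su$ give (i).

Conversely, suppose that (ii) fails. By Remark~\ref{r:triv} we may assume $a_n\to0$ and $\sum a_n=\infty$. So there are disjoint intervals $I_i$ with $\inf a(I_i)>0$ and $\sup\mathcal E(I_i)<\infty$. The function $\mathcal E$ is nonnegative and superadditive. Shortening the $I_i$ and cutting them into a fixed number of parts, we may assume that $\mathcal E(I_i)<1$ and that $a(I_i)$ is bounded and bounded away from $0$.

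On $H=\R^2$ let $V(x,x'):=(-x',x)$ and let $\mathcal N$ be the normal cone of the nonnegative quadrant. Put $\A:=V+\mathcal N$, $\B:=-V+\mathcal N$ and $u=y_0:=(1,1)/\sqrt2$. The zeros of $\A$ form the ray through $(1,0)$, and those of $\B$ form the ray through $(0,1)$. So $S=\{0\}$.

On $I_i$ take $(r_j)$ for which the expression defining $\mathcal E$ is less than $1$, and repeat its first value at $\min I_i-1$. Define
\begin{gather*}
\xi_j:=(\cos\tfrac\pi2r_j,\sin\tfrac\pi2r_j),\qquad\vartheta_j:=\tfrac\pi2(r_j-r_{j-1}),\qquad s_j:=\max\{\gamma_j1_{r_j>0},\gamma'_j1_{r_j<1}\}+|\vartheta_j|,\\
p_j:=s_jV\xi_j,\quad q_j:=-(s_j+\vartheta_j)V\xi_j,\quad\beta_j:=\max\{\gamma_j,s_j\},\quad\mu_j:=\max\{\gamma'_j,s_j+\vartheta_j\}.
\end{gather*}
Outside the $I_i$ use $\beta_j=\gamma_j$ and $\mu_j=\gamma'_j$. If $\beta_j>s_j$, then $r_j=0$ and the convex set $\A\xi_j$ contains both $0$ and $V\xi_j$. So always $p_j\in\beta_j\A\xi_j$, and similarly $q_j\in\mu_j\B\xi_j$. The defect is at most $\vartheta_j^2/2$ by Taylor's formula. Each $g_j$ or $g'_j$ occurring in the sum is less than $1$, hence equals the squared lower bound. So the costs are bounded. As $\ip{u,\xi_j}\ge1/\sqrt2$, Lemma~\ref{l:comp} gives $y_n\not\to0$.
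\end{proof}

\section{Final remarks}\label{s:final}

\begin{remark}\label{r:ex}
If $a_n\asymp n^{-s}$ with $0<s\le1$ and $\gamma_n\asymp n^{-r}$ with $r\ge0$, then \eqref{C} holds exactly when $2r<s$. Indeed, Corollary~\ref{c:simple} applies if $2r<s$, and otherwise there are no $M$-witnesses for large $M$.

For an example that uses witnesses of positive type, take $\theta_m=1/(m+3)$, so that $a_n=1/(n+2)$. Let $\gamma_n=1$ on a set $Y$ and $\gamma_n\le2^{-n-1}$ elsewhere. If $Y$ is the set of squares, then $I=[n,\lceil\sqrt n\rceil^2]$ has $|I|a(I)\le6$ and $g(I)/a(I)\to\infty$. So each $G_6(M)$ is cofinite and \eqref{C} holds, although $a_n/g_n\to\infty$ outside $Y$.

If instead $|Y\cap[0,n]|=o(\sqrt n)$, then \eqref{C} fails by Lemma~\ref{l:mod}. Every $2$-witness meets $Y$, and a witness of bounded type for $n$ has length $O(\sqrt n)$, so each $G_L(2)$ has density zero. When $Y$ is the set of cubes, the iteration therefore can diverge in $\ell^2$, yet it always converges in finite dimension by Theorem~\ref{t:fin}.
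\end{remark}

\begin{remark}\label{r:t}
The function $t$ appears in \cite[Theorem~3.2]{DP}, but not in the bound of Theorem~4.3 in the version of \cite{DP} cited here. The derivation of that bound uses $\mu_mR\le1$, whereas the hypothesis gives $\mu_mR\ge1$. In fact no rate can ignore how large the steps are.

To see this, take $H=\R$, $u=y_0=1$, $\theta_m=1/(m+3)$, $\B=0$, $\mu_n=1$ and $\A=\eta\,\mathrm{Id}$ with $0<\eta<1$. Let $\beta_n=\eta^{-2}$ if $n$ is a power of $4$, and $\beta_n=1$ otherwise. Fix $n=4^i$ and let $\eta\to0$. Then $y_{2n+1}\to0$ and $1-y_{8n}\to(2n+3)/(8n+2)\le1/2$; also $y_2\to1$. So $\lim_{\eta\to0}|y_{2n}-y_{2n+1}|\ge1/2$ for every such $n$. Each interval $[m,4m+3]$ contains such a pair $2n,2n+1$. Hence for $k=2$ and $f(m)=4m+3$ no bound holds for all $\eta$.
\end{remark}

\begin{remark}
Let $(x_n)$ be the iteration with errors $e_n,e'_n$ added inside the two resolvents, and $x_0=y_0$. Put $\zeta_n:=w_n^{-1}\sum_{j<n}w_{j+1}(\norm{e_j}+\norm{e'_j})$. Nonexpansiveness gives $\norm{x_{2n}-y_{2n}}\le\zeta_n$ and $\norm{x_{2n+1}-y_{2n+1}}\le\zeta_n+\zeta_{n+1}$. So under \eqref{C} we have $x_n\to P_Su$ whenever $\zeta_n\to0$, for instance for summable errors or errors of size $o(a_n)$. The rate transfers as in \cite[Section~6]{DP}: if $\norm{x_n-y_n}\le1/(4k+4)$ for $n\ge n_k$, then $\max\{n_k,\Omega(2k+1,f(\max\{\cdot,n_k\}))\}$ is a rate of metastability for $(x_n)$.
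\end{remark}

Theorems~\ref{t:main} and~\ref{t:fin} characterize lower bounds on the step sizes, which is the form the hypothesis takes in \cite{BM12,DP}. They do not classify individual pairs of step-size sequences. The problem of two different lower bounds in infinite dimension is also left open.

\begin{thebibliography}{99}
\bibitem{A} J.~Avigad, Update procedures and the 1-consistency of arithmetic, \emph{Math. Log. Q.} 48 (2002), 3--13.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BM12} O.~A. Boikanyo and G.~Moro\c{s}anu, The method of alternating resolvents revisited, \emph{Numer. Funct. Anal. Optim.} 33 (2012).
\bibitem{BM13} O.~A. Boikanyo and G.~Moro\c{s}anu, Strong convergence of the method of alternating resolvents, \emph{J. Nonlinear Convex Anal.} 14 (2013).
\bibitem{BL} H.~Br\'ezis and P.-L. Lions, Produits infinis de r\'esolvantes, \emph{Israel J. Math.} 29 (1978), 329--345.
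\bibitem{BS} A.~Brunel and L.~Sucheston, On $B$-convex Banach spaces, \emph{Math. Systems Theory} 7 (1974), 294--299.
\bibitem{DP} B.~Dinis and P.~Pinto, Effective metastability for a method of alternating resolvents, arXiv:2101.12675v1, 2021.
\bibitem{DP23} B.~Dinis and P.~Pinto, Strong convergence for the alternating Halpern--Mann iteration in CAT(0) spaces, arXiv:2112.14525.
\bibitem{DL} N.~Dumitru and L.~Leu\c{s}tean, Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798, 2026.
\bibitem{H} H.~S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.
\bibitem{K11} U.~Kohlenbach, On quantitative versions of theorems due to F.~E. Browder and R.~Wittmann, \emph{Adv. Math.} 226 (2011), 2764--2795.
\bibitem{K20} U.~Kohlenbach, Quantitative analysis of a Halpern-type proximal point algorithm for accretive operators in Banach spaces, \emph{J. Nonlinear Convex Anal.} 21 (2020).
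\bibitem{S} A.~Sipo\c{s}, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.
\bibitem{T} P.~Tseng, On the convergence of the products of firmly nonexpansive mappings, \emph{SIAM J. Optim.} 2 (1992), 425--434.
\bibitem{V} \emph{Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations}, arXiv:2612.09454, 2026.
\end{thebibliography}
\end{document}
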